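\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Mix}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sign}
\title{One-Round Locally Private Hypothesis Selection for Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study hypothesis selection under non-interactive local differential privacy when the candidates are mixtures of $d$ known distributions. Each agent in a star network holds one sample from an arbitrary distribution and sends one private message. The server must return a distribution whose $\ell_1$ error is at most $C$ times that of the best mixture, plus $\alpha$. For constant $C$ and $\alpha$, earlier results place the required number of agents between order $d^2$ and $\exp(O(d))$. We show that it is $\exp(\widetilde\Theta(d^{1/4}))$ for every fixed $C\ge3$ and $\alpha\in(0,1)$, and that the best factor attainable with polynomially many agents is $\widetilde\Theta(\sqrt d)$. The upper bounds come from two algorithms, \textsc{MixSelect-Lin} and \textsc{MixSelect-Poly}, both built on G-optimal design. The first also tests $k$ arbitrary $\alpha$-separated hypotheses with $O(k\log k/(\alpha^2\varepsilon^2))$ agents at privacy level $\varepsilon$. This matches the lower bound of Gopi et al.\ (2020) up to a constant. With interaction, polynomially many agents suffice for a constant factor, so the exponential cost is due to the restriction to one round.
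\end{abstract}

\section{Introduction}

Hypothesis selection is a basic problem in distribution learning \cite{yatracos,devroye}. A learner knows a class $\Q$ of distributions and receives samples from an unknown distribution $p$, which need not belong to $\Q$. It must output $\hat q$ with $\|p-\hat q\|_1\le C\cdot\OPT+\alpha$, where $\OPT=\min_{q\in\Q}\|p-q\|_1$. Under \emph{local differential privacy} (LDP) \cite{klnrs,djw}, each sample stays with its own agent, who releases only a randomized message. Two settings are studied: (1) \emph{interactive}, where the question put to an agent may depend on earlier answers, and (2) \emph{non-interactive}, where all agents report once and at the same time. The second is much easier to deploy.

In this paper, we study the non-interactive problem when the candidates are the mixtures of $d$ known distributions. For example, a service may know how each of $d$ types of users behaves and wish to learn how common each type is. The list of types is never exact, so the estimate has to tolerate a population that is close to a mixture without being one.

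With a trusted curator, $O(d)$ samples suffice for $C=3$ at constant accuracy and privacy \cite{bksw}. In the local model, the general method is to run a selection algorithm on a cover of the class, which takes $\exp(O(d))$ agents. The lower bound inherited from distributions on $d$ points is only of order $d^2$ \cite{yebarg}. We know of no better bound in either direction. We show that the answer is $\exp(\widetilde\Theta(d^{1/4}))$.

Our starting point is the algorithm of Agrawal and Blanco \cite{agrawal} for best arm identification over a star network. Their server computes one G-optimal design, every agent follows it, and the server adds up the local statistics. The error of every pairwise comparison is then governed by the dimension, however many arms there are. Our algorithm \textsc{MixSelect-Lin} applies this scheme with statistical tests in the role of arms. It needs few agents, but it magnifies $\OPT$ by a factor of order $\sqrt d$.

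To obtain a constant factor, \textsc{MixSelect-Poly} applies the design to a larger space of functions, which contains a \emph{bounded} and nearly optimal test for every pair of mixtures. The main step is to approximate the reciprocal of a mixture density. We write it as the probability that none of $d$ events occurs. The expected number of these events that occur is only about $\sqrt d$, because the mixture weights and the posterior probabilities of the components both sum to one. A Chebyshev polynomial of degree about $d^{1/4}$ can therefore detect that none occurs. Our lower bound shows that this exponent cannot be improved by any protocol.

\textbf{Related work:} Gopi et al.\ \cite{gopi} initiated locally private selection among $k$ unstructured hypotheses. For non-interactive testing of $k$ hypotheses at mutual distance $\alpha$, they proved a lower bound of $\Omega(k\log k/(\alpha^2\varepsilon^2))$ and an upper bound of $\widetilde O(k/(\alpha^4\varepsilon^2))$. They also proposed a flattening conjecture as a route to better algorithms. Kamath et al.\ \cite{kprw} refuted that conjecture and obtained factor $13$ with $\widetilde O(k^{3/2}/(\alpha^2\varepsilon^2))$ agents. Our selection rule is a version of their relaxed minimum distance estimator. With interaction, order $k$ agents are optimal \cite{paa}. Recently, Afzali et al.\ \cite{afzali} pointed out that such generic methods are exponentially expensive on parametric classes, and avoided this cost for structured univariate densities. Our components are arbitrary. We have not seen the question posed explicitly for this class.

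Another line of work concerns the tools we use. Answering linear queries through a Euclidean factorization is the local factorization mechanism of \cite{enu}, and our randomizer is a variant of the one in \cite{djw}. The factorizations that we extract from a design are forms of two classical facts: the Kadec--Snobar projection theorem \cite{kadec} and the bound on the factorization norm in terms of rank \cite{lmss}. The same $\sqrt d$ magnification of model error appears in misspecified linear bandits \cite{lsw}. Chebyshev approximations of disjunctions \cite{nisan} were used for private query release in \cite{tuv}, and on inputs of small weight in \cite{ctuw}. Polynomial approximation was applied to non-interactive private optimization in \cite{wgx}.

Exponential gaps between interactive and non-interactive LDP are known for classification and convex optimization \cite{klnrs,daniely,dagan}. Our lower bound follows the moment matching approach of Dagan and Feldman \cite{dagan} and the spectral approach of \cite{enu}. Its eigenvalue estimate is in the style of Razborov's bound for set disjointness \cite{razborov}. What is new here is the approximation of mixture tests in Lemmas~\ref{lem:recip} and~\ref{lem:tests}, the matching family of mixtures, and the rates that result.

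\textbf{Main Contributions:} Let $\varepsilon\in(0,1]$ be the privacy parameter.
\begin{itemize}
\item For every fixed $C\ge3$ and $\alpha\in(0,1)$, we show that non-interactive selection among mixtures of $d$ distributions takes $\varepsilon^{-2}\exp(\widetilde\Theta(d^{1/4}))$ agents (Theorems~\ref{thm:poly} and~\ref{thm:lower}). The algorithm outputs a mixture, while the lower bound allows any output.
\item For fixed $\alpha$, we show that the best factor attainable with $\mathrm{poly}(d)/\varepsilon^2$ agents is $\widetilde\Theta(\sqrt d)$ (Theorems~\ref{thm:lin} and~\ref{thm:lower}). With interaction it is a constant (Proposition~\ref{prop:inter}).
\item We close the gap left in \cite{gopi}: non-interactive testing of $k$ hypotheses takes $\Theta(k\log k/(\alpha^2\varepsilon^2))$ agents (Corollary~\ref{cor:testing}).
\end{itemize}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $\Delta_d$ for the probability simplex in $\R^d$. For a distribution or signed measure $p$ and a scalar or vector function $f$, we put $p(f)=\sum_x p(x)f(x)$. We set $\sign(0)=1$. The notation $\widetilde\Theta$ hides powers of $\log d$.

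\section{Problem Formulation}\label{sec:problem}

Let $\X$ be a finite set. None of our bounds depends on its size. The \emph{components} $r_1,\dots,r_d$, with $d\ge2$, are known distributions on $\X$. For $\theta\in\Delta_d$ put $q_\theta=\sum_i\theta_ir_i$, and let $\Mix=\{q_\theta:\theta\in\Delta_d\}$. The candidate class $\Q$ is either $\Mix$ or a finite subset of it.

There are $M$ agents, each linked to a central server. Agent $m$ holds a sample $X_m$, and the samples are independent with unknown law $p$. A randomizer $R$ is \emph{$\varepsilon$-private} if $\Pr[R(x)\in E]\le e^\varepsilon\Pr[R(x')\in E]$ for all $x,x'\in\X$ and all events $E$. In a \emph{non-interactive $\varepsilon$-LDP protocol}, agent $m$ sends $R_m(X_m)$, where $R_m$ is $\varepsilon$-private. The randomizers may differ between agents and may be chosen using public randomness, but they do not depend on any message. In a \emph{sequentially interactive} protocol, $R_m$ may also depend on the earlier messages.

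A protocol is \emph{$(C,\alpha)$-accurate} for $\Q$ if, for every $p$, with probability at least $2/3$ the server outputs a distribution $\hat q$ with
\begin{equation}\label{eq:goal}
\|p-\hat q\|_1\le C\cdot\OPT+\alpha,\qquad\text{where }\OPT=\min_{q\in\Q}\|p-q\|_1 .
\end{equation}
We write $Error$ for the event that \eqref{eq:goal} fails. Let $M^*(d,C,\alpha,\varepsilon)$ be the least $M$ such that, for every $\X$ and all components, some non-interactive $\varepsilon$-LDP protocol with $M$ agents is $(C,\alpha)$-accurate for $\Mix$. Throughout, $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$. We count agents and do not restrict running time.

\subsection{Preliminaries}

A \emph{design} on a finite set $\mathcal A$ of vectors is a probability distribution $\pi$ on $\mathcal A$. Its matrix is $V=\sum_{a}\pi(a)aa^\top$. Suppose that $\mathcal A$ spans a space of dimension $D$. By the Kiefer--Wolfowitz theorem (Lemma~\ref{lem:kw}), a \emph{G-optimal} design satisfies
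\begin{equation}\label{eq:gopt}
\|V^{-1/2}a\|_2\le\sqrt D\qquad\text{for all }a\in\mathcal A,
\end{equation}
where the inverse is taken on the span of $\mathcal A$.

Both algorithms use a design to construct the following object. A \emph{$(B,\eta)$-test system} for $\Q$ consists of a map $b$ from $\X$ to the unit ball of $\R^D$ and a bounded set $\W\subset\R^D$ such that
\begin{enumerate}
\item[(T1)] $|\langle w,b(x)\rangle|\le B$ for all $w\in\W$ and $x\in\X$;
\item[(T2)] for all $q,q'\in\Q$, some $w\in\W$ has $\langle w,q(b)-q'(b)\rangle\ge\|q-q'\|_1-\eta$.
\end{enumerate}
We write $|z|_\W=\sup_{w\in\W}|\langle w,z\rangle|$ for the associated seminorm.

\section{Algorithm for Polynomially Many Agents}\label{sec:lin}

This section presents \textsc{MixSelect-Lin}. Let $\mathcal H=\{\sign(q-q'):q,q'\in\Q\}$ be the set of Scheff\'e tests, which is finite because $\X$ is. To each $h\in\mathcal H$ attach the arm $a_h=(r_1(h),\dots,r_d(h))$. Then $q_\theta(h)=\langle a_h,\theta\rangle$, so under a mixture the mean of a test is linear in its arm. Let $\pi$ be a G-optimal design for these arms, viewed as a distribution on $\mathcal H$, and let $V$ be its matrix. Define
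\begin{equation}\label{eq:linsys}
b(x)=V^{-1/2}\sum_{h\in\mathcal H}\pi(h)\,h(x)\,a_h,\qquad \W=\{V^{-1/2}a_h:h\in\mathcal H\}.
\end{equation}
Thus $b(x)$ is the normalized least-squares statistic of an agent who receives reward $h(x)$ from arm $a_h$. The agents privatize it and the server averages the reports, as shown in Algorithm~\ref{alg:lin}.

\begin{algorithm}[H]
\caption{\textsc{MixSelect-Lin}}\label{alg:lin}
\begin{algorithmic}[1]
\State \textbf{Input:} components $r_1,\dots,r_d$, class $\Q$, privacy level $\varepsilon$, number of agents $M$
\State Server announces the system $(b,\W)$ of Equation \eqref{eq:linsys}, with $D=d$
\For{each agent $m\in[M]$, in parallel}
\State Form the unit vector $\bar b_m=\big(b(X_m),\sqrt{1-\|b(X_m)\|_2^2}\big)$ and draw $z_m\sim\mathcal N(0,I_{D+1})$
\State Set $S_m=\sign\langle z_m,\bar b_m\rangle$ and flip it with probability $1/(1+e^\varepsilon)$
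\State Send $(z_m,S_m)$ to the server
\EndFor
\State Let $\hat b$ be the first $D$ coordinates of $\frac1{\kappa M}\sum_mS_mz_m$, where $\kappa=\sqrt{2/\pi}\tanh(\varepsilon/2)$
\State Server outputs $\hat q\in\arg\min_{q\in\Q}|q(b)-\hat b|_\W$
\end{algorithmic}
\end{algorithm}

\textbf{Privacy and communication cost:} The vector $z_m$ is independent of the data, and given $z_m$ the bit $S_m$ is a randomized response. Hence the protocol is non-interactive and $\varepsilon$-LDP. If the $z_m$ are drawn publicly, each agent sends one bit.

\begin{lemma}\label{lem:mean}
For any map $b$ into the unit ball of $\R^D$, any unit vector $w$ and any $s>0$,
\[
\E\|\hat b-p(b)\|_2^2\le\frac{8D}{M\varepsilon^2},\qquad
\Pr\big[|\langle w,\hat b-p(b)\rangle|>s\big]\le2\exp\left\{-\frac{M\varepsilon^2s^2}{64}\right\}.
\]
\end{lemma}

\begin{lemma}\label{lem:select}
If lines 3--9 are run with any $(B,\eta)$-test system for $\Q$, then
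\[
\|p-\hat q\|_1\le(1+2B)\OPT+\eta+2|\hat b-p(b)|_\W .
\]
\end{lemma}

Together, these lemmas say that the sup norm of the tests sets the approximation factor, while the Euclidean length of the vectors in $\W$ sets the statistical error. The design controls both.

\begin{lemma}\label{lem:linsys}
Equation \eqref{eq:linsys} defines a $(\sqrt d,0)$-test system for $\Q$, and $\|w\|_2\le\sqrt d$ for all $w\in\W$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lin}.

\begin{theorem}\label{thm:lin}
Let $C=1+2\sqrt d$. If $\Q$ has $K$ elements, then \textsc{MixSelect-Lin} satisfies
\[
\Pr[Error]\le2K^2\exp\left\{-\frac{M\varepsilon^2\alpha^2}{256\,d}\right\}.
\]
If $\Q=\Mix$, it satisfies $\Pr[Error]\le32d^2/(M\varepsilon^2\alpha^2)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:select} and~\ref{lem:linsys}, an error requires $|\hat b-p(b)|_\W>\alpha/2$. In the finite case $\W$ has at most $K^2$ elements, each of length at most $\sqrt d$. Apply Lemma~\ref{lem:mean} with $s=\alpha/(2\sqrt d)$ and take a union bound. For $\Q=\Mix$, an error requires $\|\hat b-p(b)\|_2^2>\alpha^2/(4d)$. Apply Lemma~\ref{lem:mean} and Markov's inequality.
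\end{proof}

\begin{corollary}\label{cor:testing}
Let $q_1,\dots,q_k$ be any distributions at mutual $\ell_1$ distance at least $\alpha$, and suppose that $p$ is one of them. A non-interactive $\varepsilon$-LDP protocol with $O(k\log(k/\delta)/(\alpha^2\varepsilon^2))$ agents identifies $p$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Take the hypotheses as the components, so that $d=K=k$ and $\OPT=0$. Use Theorem~\ref{thm:lin} with accuracy $\alpha/2$.
\end{proof}

For constant $\delta$, this matches the worst-case lower bound $\Omega(k\log k/(\alpha^2\varepsilon^2))$ of \cite[Theorem 3.3]{gopi}.

\section{Algorithm for a Constant Factor}\label{sec:poly}

We now take $\Q=\Mix$ and build a test system with $B=1$. Put $\gamma=\alpha/20$ and $L=\lceil d/\gamma\rceil$. We need two definitions.

\textit{Rounded posterior:} Let $y_i(x)=r_i(x)/\sum_jr_j(x)$, with $y(x)=0$ if the denominator vanishes. Let $\bar y_i(x)=\lfloor Ly_i(x)\rfloor/L$. These numbers are nonnegative and their sum is at most one.

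\textit{Functions of order $t$:} Let $\J_t$ be the linear span of the functions on $\X$ that depend on at most $t$ coordinates of $\bar y(x)$. Orders add under multiplication. The space $\J_t$ is spanned by products of $t$ indicators of the form $\mathbf 1[\bar y_i=j/L]$, so
\begin{equation}\label{eq:dim}
\dim\J_t\le\big(d(L+1)\big)^t .
\end{equation}

The next lemma is the core of the upper bound.

\begin{lemma}\label{lem:recip}
There is an integer $t_0=O(d^{1/4}\log^{5/4}d)$, depending only on $d$, with the following property. For every $\nu\in\Delta_d$, put $v(x)=d\langle\nu,\bar y(x)\rangle$. Then some $g\in\J_{t_0}$ satisfies
\[
\frac1{2(1+v(x))}\le g(x)\le\frac1{1+v(x)}\qquad\text{for all }x\in\X .
\]
\end{lemma}

It matters that the bounds hold at every point, since $p$ may put mass on points that are very unlikely under all mixtures. Multiplying the difference of two mixture densities by such a function $g$ brings it into a bounded range. A polynomial of degree $O(1/\gamma)$ then turns it into a test.

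\begin{lemma}\label{lem:tests}
There is an integer $t_1=O(t_0/\gamma)$ such that, for all $q,q'\in\Mix$, some $f\in\J_{t_1}$ satisfies $\|f\|_\infty\le1$ and $q(f)-q'(f)\ge\|q-q'\|_1-10\gamma$.
\end{lemma}

The tests in this lemma can have very large coefficients in the natural basis. We do not need to bound them, because a G-optimal design gives a basis in which every bounded function of $\J_{t_1}$ is short. This time the arms are the points of $\X$.

\begin{algorithm}[H]
\caption{\textsc{MixSelect-Poly}}\label{alg:poly}
\begin{algorithmic}[1]
\State \textbf{Input:} components $r_1,\dots,r_d$, accuracy $\alpha$, privacy level $\varepsilon$, number of agents $M$
\State Choose a basis $f_1,\dots,f_D$ of $\J_{t_1}$ and set $a(x)=(f_1(x),\dots,f_D(x))$
\State Compute a G-optimal design $\pi$ for $\{a(x):x\in\X\}$, with matrix $V$
\State Server announces $b(x)=V^{-1/2}a(x)/\sqrt D$ and $\W=\{w:\max_x|\langle w,b(x)\rangle|\le1\}$
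\State Run lines 3--9 of \textsc{MixSelect-Lin} with $\Q=\Mix$
\end{algorithmic}
\end{algorithm}

\textbf{Privacy and communication cost:} Only the test system has changed. The protocol is again non-interactive and $\varepsilon$-LDP, and it uses one bit per agent when public randomness is available.

\begin{lemma}\label{lem:polysys}
Line 4 of Algorithm~\ref{alg:poly} defines a $(1,\alpha/2)$-test system for $\Mix$, and $\|w\|_2\le\sqrt D$ for all $w\in\W$.
\end{lemma}

Lemmas~\ref{lem:recip}--\ref{lem:polysys} are proved in Appendix~\ref{app:poly}.

\begin{theorem}\label{thm:poly}
With $C=3$, \textsc{MixSelect-Poly} satisfies $\Pr[Error]\le128D^2/(M\varepsilon^2\alpha^2)$. Consequently,
\[
M^*(d,3,\alpha,\varepsilon)\le\frac1{\varepsilon^2}\exp\left\{O\!\left(\frac{d^{1/4}\log^{9/4}(d/\alpha)}{\alpha}\right)\right\}.
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:select} and~\ref{lem:polysys}, an error requires $\sqrt D\,\|\hat b-p(b)\|_2>\alpha/4$. Lemma~\ref{lem:mean} and Markov's inequality give the first claim. The second follows from \eqref{eq:dim}, which gives $\log D\le t_1\log(d(L+1))$.
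\end{proof}

\section{Optimality and the Role of Interaction}\label{sec:lower}

A single family of components shows that both algorithms are close to optimal.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, whenever $1\le C\le c_\alpha\sqrt d$,
\[
M^*(d,C,\alpha,\varepsilon)\ge\frac1{41\,\varepsilon^2}\exp\left\{\frac{c_\alpha\,d^{1/4}}{\sqrt C}\right\}.
\]
\end{theorem}

In the hard instance, a sample is a string of length $n\approx\sqrt d$ and each component fixes one letter. One mixture is uniform. Another plants one extra agreement with a hidden string. Changing each of them by $O(t^2/n)$ in $\ell_1$ is enough to equalize the first $t$ moments of the number of agreements. After this change, a randomizer chosen without knowledge of the hidden string sees a difference of only $2^{-t}$. The proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:main}
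Fix $\alpha\in(0,1)$. For every fixed $C\ge3$, as $d\to\infty$,
\[
\Omega(d^{1/4})\le\log\big(\varepsilon^2M^*(d,C,\alpha,\varepsilon)\big)\le O(d^{1/4}\log^{9/4}d).
\]
Moreover, $\mathrm{poly}(d)/\varepsilon^2$ agents suffice for $C=1+2\sqrt d$, and they suffice only if $C=\Omega(\sqrt d/\log^2d)$.
\end{corollary}

\begin{proof}
The display combines Theorems~\ref{thm:poly} and~\ref{thm:lower}. Sufficiency is Theorem~\ref{thm:lin}. For necessity, Theorem~\ref{thm:lower} gives either $C>c_\alpha\sqrt d$ or $d^{1/4}/\sqrt C=O(\log d)$.
\end{proof}

The exponential cost disappears if the server may adapt its questions.

\begin{proposition}\label{prop:inter}
A sequentially interactive $\varepsilon$-LDP protocol with $O(d^3/(\varepsilon^2\alpha^8))$ agents is $(13/\alpha,\alpha)$-accurate for $\Mix$.
\end{proposition}

This combines two known ideas: locally private gradient ascent \cite{djw}, and the robustness of maximum likelihood on convex classes (see \cite{baraud}). We include a proof in Appendix~\ref{app:inter}.

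\textit{\textbf{Remark:} Take $C=26$ and $\alpha=1/2$. The same task needs $O(d^3/\varepsilon^2)$ agents with interaction and $\varepsilon^{-2}\exp(\widetilde\Theta(d^{1/4}))$ agents without it. If $p$ is promised to be a mixture, then $O(d^2/\varepsilon^2)$ agents suffice in one round. The exponential cost therefore arises only when one round and model error are combined.}

\section{Conclusion and Future Work}

We determined, up to logarithmic factors in the exponent, how many agents a one-round locally private protocol needs in order to compete with all mixtures of $d$ known distributions at constant accuracy. We also found the best approximation factor for polynomially many agents, up to logarithmic factors, and the exact order of the cost of testing $k$ hypotheses. Each of these upper bounds comes from a single G-optimal design shared by all agents.

Some questions remain. Our bounds do not match for factors $C$ between a constant and $\sqrt d$, and we do not know the right dependence on $\alpha$ in Theorem~\ref{thm:poly}. Our results also do not answer the question of \cite{gopi,kprw} whether $\widetilde O(k)$ agents give a constant factor for $k$ unstructured hypotheses.

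\newpage
\appendix

\section{Technical Lemmas}

We collect the classical results used in the proofs.

\begin{lemma}[Kiefer and Wolfowitz \cite{kw}]\label{lem:kw}
If a finite set $\mathcal A$ spans $\R^D$, then some design on $\mathcal A$ has an invertible matrix $V$ with $a^\top V^{-1}a\le D$ for all $a\in\mathcal A$.
\end{lemma}

\begin{lemma}[See \cite{devore}]\label{lem:approx}
The following hold.
\begin{enumerate}
\item[(a)] (Chebyshev) The Chebyshev polynomial $T_t$ satisfies $|T_t|\le1$ on $[-1,1]$, $|T_t(s)|\le(2|s|)^t$ for $|s|\ge1$, and $T_t(1+s)\ge\frac12(1+\sqrt{2s})^t$ for $s\ge0$.
\item[(b)] (Markov) A polynomial $P$ of degree at most $t$ satisfies $\max_{[0,h]}|P'|\le(2t^2/h)\max_{[0,h]}|P|$.
\item[(c)] (Jackson) For every $\gamma\in(0,1)$ there is a random variable $\xi$ on $[-\pi,\pi]$ with $\E|\xi|\le\gamma/2$ whose density is an even trigonometric polynomial of degree $O(1/\gamma)$.
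\end{enumerate}
\end{lemma}

We use two standard consequences.

\begin{lemma}\label{lem:sign}
For every $\gamma\in(0,1)$ there is a polynomial $Q$ of degree $O(1/\gamma)$ with $|Q(s)|\le1$ and $sQ(s)\ge|s|-\gamma$ for all $s\in[-1,1]$.
\end{lemma}

\begin{proof}
With $\xi$ as in Lemma~\ref{lem:approx}(c), the function $\phi\mapsto\E\sign\cos(\phi+\xi)$ is an even trigonometric polynomial of degree $O(1/\gamma)$. Write it as $Q(\cos\phi)$. If $\cos(\phi+\xi)$ and $s=\cos\phi$ have different signs, then $|s|\le|\xi|$. Hence $|s|-sQ(s)\le2\E|\xi|\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $h$ be a positive integer and $t^2\le h/2$. If $P$ has degree at most $t$ and $|P|\le1$ on $\{0,\dots,h\}$, then $|P'|\le4t^2/h$ on $[0,h]$.
\end{lemma}

\begin{proof}
Let $S=\max_{[0,h]}|P|$. Every point of $[0,h]$ is within $1/2$ of an integer, so Lemma~\ref{lem:approx}(b) gives $S\le1+(t^2/h)S$. Thus $S\le2$, and we apply Lemma~\ref{lem:approx}(b) again.
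\end{proof}

\section{Missing Proofs of Section \ref{sec:lin}}\label{app:lin}

\subsection{Proof of Lemma \ref{lem:mean}}

For a unit vector $u$ and a standard Gaussian vector $z$, we have $\E[\sign\langle z,u\rangle\,z]=\sqrt{2/\pi}\,u$. The random flip multiplies this by $\tanh(\varepsilon/2)$. Hence $\hat b$ is an average of $M$ independent vectors with mean $p(b)$ and expected squared length $D/\kappa^2$. By concavity, $\tanh(\varepsilon/2)\ge\varepsilon\tanh(1/2)$, so $\kappa^2\ge\varepsilon^2/8$. This proves the first bound.

Let $Z$ be the inner product of one of these vectors with $w$, and let $Z'$ be an independent copy. Then $\kappa|Z|$ is the absolute value of a standard Gaussian. By Jensen's inequality and the convexity of $\cosh$,
\[
\E e^{\lambda(Z-\E Z)}\le\E\cosh(\lambda(Z-Z'))\le\E\cosh(2\lambda Z)=e^{2\lambda^2/\kappa^2}.
\]
The Chernoff bound now gives a tail of at most $2\exp(-M\kappa^2s^2/8)\le2\exp(-M\varepsilon^2s^2/64)$. \qed

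\subsection{Proof of Lemma \ref{lem:select}}

Let $q^*\in\Q$ attain $\OPT$. Using (T2), the choice of $\hat q$ and (T1), in this order,
\begin{align*}
\|\hat q-q^*\|_1&\le\eta+|\hat q(b)-q^*(b)|_\W\\
&\le\eta+2|q^*(b)-\hat b|_\W\\
&\le\eta+2B\|q^*-p\|_1+2|p(b)-\hat b|_\W .
\end{align*}
Adding $\|p-q^*\|_1=\OPT$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:linsys}}

The vector $b(x)$ lies in the span of the arms. For a unit vector $u$ in this span, the Cauchy--Schwarz inequality and $|h(x)|=1$ give
\[
\langle u,b(x)\rangle^2\le\sum_h\pi(h)\langle u,V^{-1/2}a_h\rangle^2=1 .
\]
So $\|b(x)\|_2\le1$. By \eqref{eq:gopt}, every $w\in\W$ has length at most $\sqrt d$, which gives (T1) with $B=\sqrt d$. Next,
\[
q_\theta(b)=V^{-1/2}\sum_h\pi(h)\,a_h\langle a_h,\theta\rangle=V^{1/2}\theta .
\]
Therefore $\langle V^{-1/2}a_h,q_\theta(b)\rangle=\langle a_h,\theta\rangle=q_\theta(h)$ for every $h\in\mathcal H$. Taking $h=\sign(q-q')$ gives (T2) with $\eta=0$. \qed

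\section{Missing Proofs of Section \ref{sec:poly}}\label{app:poly}

\subsection{Proof of Lemma \ref{lem:recip}}

Set
\[
\ell=\lceil\log_2(12(d+1))\rceil,\qquad n=\max\{\lceil22\sqrt{\ell d}\,\rceil,\ \ell^2\},\qquad t_0=\lceil\ell\sqrt n\,\rceil .
\]
Then $t_0\le n$ and $t_0=O(d^{1/4}\log^{5/4}d)$. Define
\[
P(j)=T_{t_0}\!\left(\frac{n-j}{n-1}\right)\Big/\,T_{t_0}\!\left(\frac n{n-1}\right).
\]
By Lemma~\ref{lem:approx}(a), the denominator is at least $\frac12(1+1/\sqrt n)^{t_0}\ge\frac12\,2^{t_0/\sqrt n}\ge2^{\ell-1}$. The same lemma then gives
\begin{equation}\label{eq:cheb}
P(0)=1,\qquad|P(j)|\le2^{1-\ell}\ \text{ for }1\le j\le n,\qquad|P(j)|\le(4j/n)^{j}\ \text{ for }j>n .
\end{equation}
For the last bound we used $|n-j|/(n-1)\le2j/n$ and $t_0\le j$.

Fix $x\in\X$ and $\lambda\in[0,\ell]$. Let $Z_1,\dots,Z_d$ be independent Bernoulli variables with
\[
\E Z_i=1-\exp(-\lambda d\,\nu_i\,\bar y_i(x)),
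\]
and let $N=\sum_iZ_i$. Then $\Pr[N=0]=e^{-\lambda v(x)}$. Since $1-e^{-s}\le\min(1,s)\le\sqrt s$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mean}
\E N\le\sqrt{\lambda d}\,\sum_i\sqrt{\nu_i\,\bar y_i(x)}\le\sqrt{\ell d}\le\frac n{8e}.
\end{equation}
A union bound over the $j$-element subsets of $[d]$ gives $\Pr[N\ge j]\le(\E N)^j/j!\le(n/(8j))^j$. Combining this with \eqref{eq:cheb},
\begin{equation}\label{eq:laplace}
\big|\E P(N)-e^{-\lambda v(x)}\big|\le2^{1-\ell}+\sum_{j>n}2^{-j}\le3\cdot2^{-\ell}.
\end{equation}

Now let $g_0(x)=\int_0^\ell e^{-\lambda}\,\E P(N)\,d\lambda$, where the law of $N$ depends on $\lambda$ and $x$ as above. On Boolean inputs, $P(Z_1+\dots+Z_d)$ equals a multilinear polynomial $\sum_{|S|\le t_0}c_S\prod_{i\in S}Z_i$. By independence,
\[
g_0(x)=\sum_{|S|\le t_0}c_S\int_0^\ell e^{-\lambda}\prod_{i\in S}\big(1-e^{-\lambda d\nu_i\bar y_i(x)}\big)\,d\lambda ,
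\]
so $g_0\in\J_{t_0}$. Finally, $1/(1+v)=\int_0^\infty e^{-\lambda}e^{-\lambda v}\,d\lambda$ and $0\le v\le d$. Hence \eqref{eq:laplace} implies
\[
\left|g_0-\frac1{1+v}\right|\le3\cdot2^{-\ell}+e^{-\ell}\le\frac1{3(d+1)}\le\frac1{3(1+v)} .
\]
The function $g=\frac34g_0$ has the required properties. \qed

\subsection{Proof of Lemma \ref{lem:tests}}

Let $q=q_\theta$, $q'=q_{\theta'}$ and $\mu=\frac1d\sum_ir_i$. Put
\[
u=d\langle\theta-\theta',y\rangle,\qquad\bar u=d\langle\theta-\theta',\bar y\rangle,\qquad v=d\left\langle\tfrac12(\theta+\theta'),\bar y\right\rangle .
\]
Since $r_i=d\,y_i\,\mu$, we have $q-q'=u\mu$ and $\mu(v)\le1$. Rounding lowers each of $d\langle\theta,y\rangle$ and $d\langle\theta',y\rangle$ by an amount in $[0,\gamma]$, so $|u-\bar u|\le\gamma$. Also $|\bar u|\le2v$.

Take $g$ from Lemma~\ref{lem:recip} for this $v$, and $Q$ from Lemma~\ref{lem:sign}. The function $s=\bar ug/2$ belongs to $\J_{t_0+1}$ and takes values in $[-1,1]$. Hence $f=Q(s)$ satisfies $\|f\|_\infty\le1$ and lies in $\J_{t_1}$, where $t_1=(t_0+1)\deg Q$. At every point,
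\[
\bar uf=\frac2g\,sQ(s)\ge\frac2g(|s|-\gamma)\ge|\bar u|-4\gamma(1+v).
\]
Therefore
\[
q(f)-q'(f)=\mu(uf)\ge\mu(\bar uf)-\gamma\ge\mu(|\bar u|)-9\gamma\ge\|q-q'\|_1-10\gamma ,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:polysys}}

The vectors $a(x)$ span $\R^D$ because $f_1,\dots,f_D$ are linearly independent. So \eqref{eq:gopt} gives $\|b(x)\|_2\le1$. Property (T1) with $B=1$ is the definition of $\W$. The map $w\mapsto\langle w,b(\cdot)\rangle$ is a bijection from $\R^D$ to $\J_{t_1}$, so every test of Lemma~\ref{lem:tests} comes from some $w\in\W$. This gives (T2) with $\eta=10\gamma=\alpha/2$. Finally, view $\pi$ as a distribution on $\X$. Then $\sum_x\pi(x)b(x)b(x)^\top=I/D$, and every $w\in\W$ satisfies
\[
\|w\|_2^2=D\sum_x\pi(x)\langle w,b(x)\rangle^2\le D .
\]
This completes the proof. \qed

\section{Proof of Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Put $\beta=1-\alpha$ and
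\[
\Lambda=\lceil4/\beta\rceil\ge5,\qquad n=\lfloor\sqrt{d/\Lambda}\rfloor,\qquad h=\lfloor n/4\rfloor,\qquad t=\left\lfloor\sqrt{\frac{\beta h}{32C}}\right\rfloor,\qquad\zeta=\frac{8t^2}h .
\]
If $c_\alpha$ is small enough, the hypothesis $1\le C\le c_\alpha\sqrt d$ ensures that $h\ge1$, $t\ge1$ and $t\ge c_\alpha d^{1/4}/\sqrt C$. Note also that $t^2\le h/2$ and $\zeta\le\beta/(4C)$. It suffices to show that $M\ge4^t/(41\varepsilon^2)$.

\subsection{The Components}

Let $\X=(\mathbb Z_{\Lambda n})^n$, and let $U$ be uniform on $\X$. For $i\in[n]$ and $c\in\mathbb Z_{\Lambda n}$, let $r_{i,c}$ be $U$ conditioned on $x_i=c$. These are $\Lambda n^2\le d$ components, and we repeat one of them to reach $d$. The class $\Mix$ contains $U$. For each $\omega\in\X$, it also contains
\[
q^\omega=\frac1n\sum_{i=1}^nr_{i,\omega_i}.
\]
Let $A_\omega(x)=|\{i:x_i=\omega_i\}|$. The density of $q^\omega$ with respect to $U$ is $\Lambda A_\omega$. The event $A_\omega=0$ has probability zero under $q^\omega$ and at least $1-1/\Lambda$ under $U$. Thus
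\begin{equation}\label{eq:far}
\|q^\omega-U\|_1\ge2-2/\Lambda .
\end{equation}

Let $\sigma_{\omega,j}$ be uniform on $\{A_\omega=j\}$. Then $U=\sum_jB_0(j)\sigma_{\omega,j}$ and $q^\omega=\sum_jB_1(j)\sigma_{\omega,j}$, where $B_0$ is the law of $\mathrm{Bin}(n,\frac1{\Lambda n})$ and $B_1$ is the law of $1+\mathrm{Bin}(n-1,\frac1{\Lambda n})$.

\subsection{Matching Moments}

\begin{lemma}\label{lem:match}
There are distributions $P_0,P_1$ on $\{0,\dots,h\}$ that have the same first $t$ moments and satisfy $\|P_a-B_a\|_1\le\zeta$ for $a\in\{0,1\}$.
\end{lemma}

\begin{proof}
Let $B_a'$ be the image of $B_a$ under $j\mapsto\min(j,h)$. Both $B_0$ and $B_1$ have mean at most $2$, so $\|B_a'-B_a\|_1\le4/h$ by Markov's inequality.

The laws $B_0'$ and $B_1'$ can be coupled to differ by at most one. By Lemma~\ref{lem:slope}, every polynomial $F$ of degree at most $t$ therefore satisfies
\[
|B_0'(F)-B_1'(F)|\le\frac{4t^2}h\max_{j\in\{0,\dots,h\}}|F(j)| .
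\]
By the Hahn--Banach theorem, there is a signed measure $\psi$ on $\{0,\dots,h\}$ with $\|\psi\|_1\le4t^2/h$ and $\psi(F)=B_0'(F)-B_1'(F)$ for all such $F$. Taking $F=1$ shows that its positive part $\psi_+$ and negative part $\psi_-$ have the same mass $\tau\le2t^2/h$. Set
\[
P_1=\frac{B_1'+\psi_+}{1+\tau},\qquad P_0=\frac{B_0'+\psi_-}{1+\tau}.
\]
These distributions agree on all polynomials of degree at most $t$, and $\|P_a-B_a\|_1\le2\tau+4/h\le\zeta$.
\end{proof}

Define $p_{a,\omega}=\sum_jP_a(j)\sigma_{\omega,j}$. For fixed $\omega$ the distributions $\sigma_{\omega,j}$ have disjoint supports, so
\begin{equation}\label{eq:near}
\|p_{0,\omega}-U\|_1\le\zeta,\qquad\|p_{1,\omega}-q^\omega\|_1\le\zeta .
\end{equation}

\begin{lemma}\label{lem:spectral}
For every $f:\X\to\R$ and uniformly random $\omega$,
\[
\E_\omega\big(p_{1,\omega}(f)-p_{0,\omega}(f)\big)^2\le4^{-t}\,U(f^2).
\]
\end{lemma}

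\begin{proof}
The operator that sends $f$ to the function $\omega\mapsto\sigma_{\omega,j}(f)$ is a convolution on the group $\X$. Hence the characters form an orthonormal basis of eigenvectors. Consider a character that is nontrivial exactly on a set $S$ of $s$ coordinates. A nontrivial character of $\mathbb Z_{\Lambda n}$ has mean $-\rho$ over the nonzero elements, where $\rho=1/(\Lambda n-1)\le1/4$. So the eigenvalue is
\[
e_s(j)=\E_I\prod_{i\in S}\big(-\rho+(1+\rho)\mathbf 1[i\in I]\big),
\]
where $I$ is a uniformly random $j$-element subset of $[n]$.

For a set $R$ of $k$ coordinates, $\Pr[R\subseteq I]=\prod_{l=0}^{k-1}\frac{j-l}{n-l}$. This is a polynomial of degree $k$ in $j$, and it is at most $(j/n)^k$. Expanding the product shows that $e_s$ is a polynomial of degree at most $s$. Bounding the absolute value of each factor by $\rho+\mathbf 1[i\in I]$ and expanding again shows that
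\[
|e_s(j)|\le(\rho+j/n)^s\le2^{-s}\qquad\text{for }j\le h .
\]
The operator that sends $f$ to $\omega\mapsto p_{1,\omega}(f)-p_{0,\omega}(f)$ has eigenvalues $P_1(e_s)-P_0(e_s)$. They vanish for $s\le t$ by Lemma~\ref{lem:match}. For $s>t$ they are at most $2\cdot2^{-s}\le2^{-t}$ in absolute value. Parseval's identity finishes the proof.
\end{proof}

\subsection{Lower Bound for the Number of Agents}

Consider a $(C,\alpha)$-accurate non-interactive protocol. Let $\Pi_{a,\omega}$ be the joint law of its public randomness and its messages when $p=p_{a,\omega}$. By \eqref{eq:near}, the output is within $C\zeta+\alpha$ of $p_{a,\omega}$ with probability at least $2/3$. By \eqref{eq:far} and \eqref{eq:near},
\[
\|p_{1,\omega}-p_{0,\omega}\|_1\ge2-2/\Lambda-2\zeta>2(C\zeta+\alpha),
\]
because $1/\Lambda+(C+1)\zeta\le3\beta/4$. So no output is acceptable for both distributions, and $\Pi_{0,\omega}$ and $\Pi_{1,\omega}$ are at total variation distance at least $1/3$. Pinsker's inequality gives
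\begin{equation}\label{eq:kl}
\mathrm{KL}(\Pi_{1,\omega}\,\|\,\Pi_{0,\omega})\ge2/9\qquad\text{for every }\omega .
\end{equation}

Now fix an $\varepsilon$-private randomizer $R$ and a point $x_0$. Let $k_z(x)$ be the density of $R(x)$ at $z$ with respect to the law $\nu$ of $R(x_0)$. By privacy, we may take $k_z(x)\in[e^{-\varepsilon},e^\varepsilon]$. Write $Rp$ for the law of $R(X)$ when $X\sim p$. Bounding the divergence by the $\chi^2$-divergence,
\[
\mathrm{KL}(Rp_{1,\omega}\,\|\,Rp_{0,\omega})\le e^\varepsilon\int\big(p_{1,\omega}(k_z-1)-p_{0,\omega}(k_z-1)\big)^2\,d\nu(z).
\]
By Lemma~\ref{lem:spectral}, the average of the right side over $\omega$ is at most $e^\varepsilon(e^\varepsilon-1)^24^{-t}\le9\varepsilon^24^{-t}$.

Given the public randomness, the messages are independent and the randomizers do not depend on $\omega$. This is where we use that the protocol is non-interactive. The chain rule now gives
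\[
\E_\omega\mathrm{KL}(\Pi_{1,\omega}\,\|\,\Pi_{0,\omega})\le9M\varepsilon^24^{-t}.
\]
Comparing with \eqref{eq:kl} yields $M\ge4^t/(41\varepsilon^2)$. \qed

\section{Proof of Proposition \ref{prop:inter}}\label{app:inter}

In this section put $\gamma=\alpha^2/256$, $\mu=\frac1d\sum_ir_i$, $s_i=(1-\gamma)r_i+\gamma\mu$ and $s_\theta=\sum_i\theta_is_i\in\Mix$. Let $G_\theta(x)=(s_i(x)/s_\theta(x))_{i\in[d]}$, with $G_\theta(x)=(1,\dots,1)$ when $\mu(x)=0$. Then $\langle\theta,G_\theta(x)\rangle=1$ and $\|G_\theta(x)\|_1\le d/\gamma$.

Starting from any $\theta_1\in\Delta_d$, the server sends $\theta_m$ to agent $m$. The agent returns $Y_m$, obtained by adding independent Laplace noise of scale $2d/(\gamma\varepsilon)$ to each coordinate of $G_{\theta_m}(X_m)$. This is $\varepsilon$-private, and $\E\|Y_m\|_2^2\le H^2$, where $H^2=9d^3/(\gamma^2\varepsilon^2)$. The server lets $\theta_{m+1}$ be the Euclidean projection of $\theta_m+\sqrt{2/M}\,Y_m/H$ on $\Delta_d$. It outputs $\hat q=\frac1M\sum_ms_{\theta_m}$.

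Let $q_{\theta^*}$ attain $\OPT$. Put $s^*=s_{\theta^*}$ and $F_m=\langle\theta^*,G_{\theta_m}\rangle$, and note that $\|p-s^*\|_1\le\OPT+2\gamma$. Projected gradient ascent with step $\eta$ on a set of squared diameter $2$ has regret at most $1/\eta+(\eta/2)\sum_m\|Y_m\|_2^2$ \cite{zinkevich}. Taking expectations,
\begin{equation}\label{eq:regret}
\frac1M\sum_m\E[p(F_m)-1]=\frac1M\sum_m\E\langle\theta^*-\theta_m,Y_m\rangle\le H\sqrt{2/M}.
\end{equation}
For $s\ge0$, the function $\phi(s)=2(s-1)/(s+1)$ satisfies $|\phi(s)|\le2$ and $\phi(s)\le s-1$. By the Cauchy--Schwarz inequality, and because $s^*$ and $s_{\theta_m}$ both have mass one,
\[
\tfrac12\|s^*-s_{\theta_m}\|_1^2\le\sum_{x:\,\mu(x)>0}\frac{(s^*(x)-s_{\theta_m}(x))^2}{s^*(x)+s_{\theta_m}(x)}=s^*(\phi(F_m))\le p(F_m)-1+2\|p-s^*\|_1 .
\]
Take $M\ge8H^2/\gamma^2$, which is of order $d^3/(\varepsilon^2\alpha^8)$. Convexity and \eqref{eq:regret} give $\E\|s^*-\hat q\|_1^2\le4\OPT+9\gamma$. By Markov's inequality and $\OPT\le2$, with probability at least $2/3$,
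\[
\|p-\hat q\|_1\le\OPT+2\gamma+\sqrt{12\OPT+27\gamma}\le5\sqrt{\OPT}+8\sqrt\gamma\le\frac{13}\alpha\OPT+\alpha .
\]
The last step uses $8\sqrt\gamma=\alpha/2$ and $5\sqrt{\OPT}\le\alpha/2+25\OPT/(2\alpha)$. \qed

\end{document}
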